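\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\greedy}{\textsc{Greedy}\xspace}
\newcommand{\dbar}{\overline{d}}

\newtheorem{definition}{Definition}
\newtheorem{reduction}{Reduction}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\title{A One-Step Analysis of Greedy Maximization with Bounded Curvature under Partition Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Friedrich, G\"obel, Neumann, Quinzan and Rothenberger that \greedy is a $\frac1\alpha(1-e^{-\alpha\dbar/d})$-approximation algorithm for a submodular function of curvature $\alpha$ under a partition matroid constraint. Here $d$ is the total capacity of the blocks and $\dbar$ is the smallest capacity.

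We give a short proof that compares \greedy with the optimum at one time step only, namely the step whose gain is smallest relative to a fixed geometric sequence. There is no linear program, no recurrence and no induction over the run, and all $\alpha\ge0$ are treated together.

The same argument yields the known guarantees for monotone subadditive functions and for functions with bounded submodularity ratio.
\end{abstract}

\section{Introduction}

In many selection problems an item becomes less useful as other items are chosen. This is modeled by \emph{submodular} functions, the functions $f\colon2^V\to\mathbb R$ with $f(U)+f(W)\ge f(U\cup W)+f(U\cap W)$ for all $U,W\subseteq V$. We maximize such a function when $V$ is split into blocks and each block has a capacity. We write $d$ for the sum of the capacities and $\dbar$ for their minimum. A single block gives a cardinality constraint, with $\dbar=d$.

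For monotone submodular functions and a cardinality constraint, \citet{NWF78} proved that \greedy attains the ratio $1-1/e$. \citet{CC84} refined this to $\frac1\alpha(1-e^{-\alpha})$ for curvature $\alpha\le1$, and also gave a version for independence systems. \citet{BBKT17} extended the refinement to monotone functions with bounded submodularity ratio. The main theorem of \citet{FGNQR19} gives the ratio $\frac1\alpha(1-e^{-\alpha\dbar/d})$ for partition matroids and allows $\alpha>1$.

These curvature bounds share one obstacle. Let $S_t$ be the greedy set after $t$ steps, and let $\rho_t$ be the gain of step $t$. One would like to solve the recurrence
\begin{equation}\label{eq:naive}
d\rho_t\ge f(\opt)-\alpha f(S_{t-1}).
\end{equation}
For $\alpha<1$, however, \eqref{eq:naive} can fail once \greedy has picked an element of $\opt$. Take $d=\dbar=2$ and an additive function with two elements of weights $2$ and $1$. Then $\alpha=0$, and for $t=2$ the recurrence reads $2\ge3$.

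\citet{CC84}, \citet{BBKT17} and \citet{FGNQR19} address this with one linear program for each possible set of steps that pick optimal elements. They study the optimal solutions of these programs in order to show that the empty set is the worst case. Two later arguments are short, but do not cover the obstacle. \citet{CK26} analyze a greedy algorithm with pruning by a recurrence in which the curvature is rounded up to at least $1$, and refer to Conforti and Cornu\'ejols for smaller values. \citet{GPB18} observe that an optimal element picked at step $i<t$ is harmless if $\rho_t\ge(1-\alpha)\rho_i$, and they build this condition into their definition of curvature. The resulting parameter can exceed $\alpha$: in the example above it is $1/2$.

The closest work that we know to cover all runs without linear programs is that of \citet{NPA26}, on monotone functions and the more general batch greedy algorithm. As described in their main text, they solve a recurrence by backward induction for runs that avoid the optimum (their Lemma~1). The remaining runs need a further induction over the missing optimal elements, which shows that a higher rate of progress in later rounds makes up for the loss (their Lemma~5).

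In this article we prove the theorem of Friedrich et al.\ (Theorem~\ref{thm:main}) without tracking the effect of one step on later ones. We fit the largest possible multiple of a geometric sequence under the gains $\rho_1,\dots,\rho_{\dbar}$, and examine a step where the two sequences touch. The geometric part satisfies the condition of Gupta et al., even when the gains do not. Whatever lies above it is value that \greedy has collected, and this pays for the error.

The inequality that we use at the touching step (Lemma~\ref{lem:step}) is the usual starting point of the earlier proofs. It is due to \citet{CC84}, see also \citet[Lemma~1]{BBKT17}, and we prove it in full. For $\alpha=1$, the estimate on sequences that we then derive is a classical one of \citet{W82}. Choosing a touching point is itself a familiar comparison device. Our contribution is the observation that this choice replaces everything that the earlier proofs do after Lemma~\ref{lem:step}.

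\section{Preliminary Definitions and Algorithms}

\subsection{Problem description.}
The setting is that of \citet{FGNQR19}.

\begin{problem}\label{problem}
Let $V$ be a set of $n$ elements, partitioned into blocks $B_1,\dots,B_k$ with integer capacities $1\le d_\ell\le|B_\ell|$. Given $f\colon2^V\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$, maximize $f(S)$ over the \emph{feasible} sets, those with $|S\cap B_\ell|\le d_\ell$ for all $\ell\in[k]$.
\end{problem}

That the blocks cover $V$ is implicit in their paper, whose proof uses $|\opt|\le\sum_\ell d_\ell$. Run time means the number of evaluations of $f$. We also adopt their standing assumption on dummy elements.

\begin{reduction}\label{reduction}
We may assume that each block $B_\ell$ contains $d_\ell$ dummy elements, which never affect the value of $f$.
\end{reduction}

\subsection{Algorithms.}
Let $d=\sum_\ell d_\ell$. \greedy starts from $S_0=\emptyset$. For $t=1,\dots,d$, it considers the elements $\omega\notin S_{t-1}$ for which $S_{t-1}\cup\{\omega\}$ is feasible. It picks one such element $\omega_t$ that maximizes $f(S_{t-1}\cup\{\omega\})$, with ties broken arbitrarily, and sets $S_t=S_{t-1}\cup\{\omega_t\}$. The output is $S_d$.

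Before each step some block is below its capacity, and that block has an unused dummy element. Hence every step is possible, and no step decreases $f$.

\subsection{Notation.}
We put $\dbar=\min_\ell d_\ell$ and fix an optimal solution $\opt$, so that $|\opt|\le d$. The gain of step $t$ is $\rho_t=f(S_t)-f(S_{t-1})\ge0$. Marginal values are written $\rho_\Omega(S)=f(S\cup\Omega)-f(S)$ and $\rho_\omega(S)=\rho_{\{\omega\}}(S)$. If $f$ is submodular, then adding the elements of $\Omega$ one at a time gives $\rho_\Omega(S)\le\sum_{\omega\in\Omega\setminus S}\rho_\omega(S)$.

\section{Curvature}

Curvature limits how much of its marginal value an element can lose when the set grows. The following is Definition~1 of \citet{FGNQR19}, with the sets renamed.

\begin{definition}[Curvature]
The curvature of $f$ is the least $\alpha\ge0$ such that
\begin{equation}\label{eq:curv}
\rho_\omega(T)\ge(1-\alpha)\,\rho_\omega(S)\qquad\text{for all }S\subseteq T\subseteq V\text{ and }\omega\in V\setminus T.
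\end{equation}
\end{definition}

Taking $T=S$ gives $\alpha\rho_\omega(S)\ge0$. Read literally, the definition therefore forces $f$ to be monotone when $\alpha>0$. So that non-monotone functions are covered as intended, our proof of Theorem~\ref{thm:main} uses \eqref{eq:curv} only when $\rho_\omega(S)>0$. Every set function satisfies this weaker condition for some $\alpha$.

\section{Approximation Guarantees}

We begin with the main theorem of \citet{FGNQR19}. Throughout, a ratio at $\alpha=0$ means its limit as $\alpha\to0$. All proofs are in the appendix.

\begin{theorem}\label{thm:main}
If $f$ is submodular and has curvature $\alpha$, then \greedy uses $\mathcal O(dn)$ evaluations on Problem~\ref{problem}, and
\[
f(S_d)\ge\frac1\alpha\left(1-e^{-\alpha\dbar/d}\right)f(\opt).
\]
The bound remains true for every $\alpha\ge0$ such that \eqref{eq:curv} holds whenever $\rho_\omega(S)>0$.
\end{theorem}

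The proof uses submodularity in one line. Changing that line gives their second theorem.

\begin{theorem}\label{thm:subadd}
Suppose that $f$ is monotone, has curvature $\alpha\in[0,1]$, and is subadditive, that is, $f(U\cup W)\le f(U)+f(W)$ for all $U,W\subseteq V$. Then \greedy uses $\mathcal O(dn)$ evaluations on Problem~\ref{problem}, and
\[
f(S_d)\ge\frac1\alpha\left(1-e^{(\alpha^2-\alpha)\dbar/d}\right)f(\opt).
\]
\end{theorem}

\section{Applications}

We record two further known bounds that follow from the same argument.

\subsection{The bound for finite $d$.}
The linear programs of the earlier proofs lead to a slightly sharper ratio, of which the exponential is an estimate. We obtain it by changing the geometric sequence.

\begin{proposition}\label{prop:finite}
If $0<\alpha<d$ in Theorem~\ref{thm:main}, then $f(S_d)\ge\frac1\alpha\bigl(1-(1-\alpha/d)^{\dbar}\bigr)f(\opt)$.
\end{proposition}

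\subsection{Functions with bounded submodularity ratio.}
A function has submodularity ratio at least $\gamma$ if $\gamma\rho_\Omega(S)\le\sum_{\omega\in\Omega\setminus S}\rho_\omega(S)$ for all $S,\Omega\subseteq V$ \citep{DK11}. For a single block, the next bound is the ratio $\frac1\alpha(1-e^{-\alpha\gamma})$ of \citet{BBKT17}.

\begin{proposition}\label{prop:ratio}
If $f$ has curvature $\alpha$ and submodularity ratio at least $\gamma\in(0,1]$, then $f(S_d)\ge\frac1\alpha\bigl(1-e^{-\alpha\gamma\dbar/d}\bigr)f(\opt)$.
\end{proposition}

\section{Conclusion}

The curvature guarantee for \greedy follows from one classical inequality, applied at a step that minimizes $\rho_te^{\alpha t/d}$ over $t\le\dbar$. With this choice, elements inside and outside the optimum obey the same estimate. There is then no need to determine which overlap between the greedy and the optimal solution is the worst.

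\section*{Appendix (Proofs)}

\begin{proof}[Proof of Reduction~\ref{reduction}]
Add $d_\ell$ new elements to each block $B_\ell$, let $f$ ignore them, and delete them from the output. A new element has marginal value $0$ everywhere and does not change the marginal values of other elements. So the optimal value and all our hypotheses on $f$ are preserved. Since $d\le n$, the ground set at most doubles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $d$ steps with $\mathcal O(n)$ evaluations each, which gives the run time. Since $f(S_d)\ge f(S_{\dbar})$, it suffices to bound $f(S_{\dbar})$. We first prove the inequality of Conforti and Cornu\'ejols, in the form that we need.

\begin{lemma}\label{lem:step}
Let $t\in[\dbar]$, and suppose that $\rho_i>0$ for all $1\le i<t$. Then
\[
f(\opt)\le d\rho_t+\sum_{i<t}\max\{\alpha\rho_i,\ \rho_i-\rho_t\}.
\]
\end{lemma}

\begin{proof}
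Let $h_i=f(S_i\cup\opt)-f(S_i)$, so that $h_0=f(\opt)$. For $i<t$, the drop
\[
h_{i-1}-h_i=\rho_i-\rho_{\omega_i}(S_{i-1}\cup\opt)
\]
equals $\rho_i$ if $\omega_i\in\opt$, and is at most $\alpha\rho_i$ otherwise, by \eqref{eq:curv}. Let $j=|S_{t-1}\cap\opt|$ be the number of drops of the first kind. Since $|S_{t-1}|<\dbar$, every element outside $S_{t-1}$ is a candidate at step $t$. Submodularity and the greedy choice give
\begin{equation}\label{eq:rest}
h_{t-1}\le\sum_{\omega\in\opt\setminus S_{t-1}}\rho_\omega(S_{t-1})\le(d-j)\rho_t.
\end{equation}
Now write $f(\opt)=h_{t-1}+\sum_{i<t}(h_{i-1}-h_i)$, and assign one of the $j$ terms $-\rho_t$ in \eqref{eq:rest} to each drop of the first kind.
\end{proof}

Define a positive geometric sequence and its sum by
\[
y_i=\int_{(i-1)/d}^{i/d}e^{-\alpha x}\,dx,\qquad
c=\sum_{i=1}^{\dbar}y_i=\frac1\alpha\left(1-e^{-\alpha\dbar/d}\right).
\]
For $1\le i\le t\le\dbar$ we have
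\begin{equation}\label{eq:weights}
\max\{1,\alpha\}\le\frac1c,\qquad
y_i-y_t\le\alpha y_i,\qquad
d\,y_t+\alpha\sum_{s<t}y_s\le1.
\end{equation}
The first inequality holds because $c\le\dbar/d\le1$ and $\alpha c\le1$. The second holds because $y_t/y_i\ge e^{-\alpha}\ge1-\alpha$. The third holds because $d\,y_t\le e^{-\alpha(t-1)/d}=1-\alpha\sum_{s<t}y_s$.

Let $t$ be the first index in $[\dbar]$ that minimizes $\rho_t/y_t$, and let $\lambda\ge0$ be the minimum. Then
\[
\rho_i=\lambda y_i+\varepsilon_i\quad\text{with }\varepsilon_i\ge0\text{ for all }i\in[\dbar],\qquad\text{and}\qquad\varepsilon_t=0.
\]
For $i<t$ we have $\rho_i>\lambda y_i\ge0$, so Lemma~\ref{lem:step} applies at $t$. By the first two inequalities in \eqref{eq:weights}, both
\[
\alpha\rho_i=\alpha\lambda y_i+\alpha\varepsilon_i
\qquad\text{and}\qquad
\rho_i-\rho_t=\lambda(y_i-y_t)+\varepsilon_i
\]
are at most $\alpha\lambda y_i+\varepsilon_i/c$. The lemma and the third inequality now give
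\[
f(\opt)\le\lambda\Bigl(d\,y_t+\alpha\sum_{i<t}y_i\Bigr)+\frac1c\sum_{i<t}\varepsilon_i
\le\lambda+\frac1c\sum_{i=1}^{\dbar}\varepsilon_i
=\frac1c\sum_{i=1}^{\dbar}\rho_i
=\frac{f(S_{\dbar})}{c}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subadd}]
The run time is as before. For $\alpha=1$ the ratio is $0$, so let $\alpha<1$ and put $d'=d/(1-\alpha)$. Subadditivity, followed by \eqref{eq:curv} with $S=\emptyset$, replaces \eqref{eq:rest} by
\[
h_{t-1}\le\sum_{\omega\in\opt\setminus S_{t-1}}f(\{\omega\})
\le\sum_{\omega\in\opt\setminus S_{t-1}}\frac{\rho_\omega(S_{t-1})}{1-\alpha}
\le\frac{d-j}{1-\alpha}\,\rho_t\le(d'-j)\rho_t.
\]
The proof of Theorem~\ref{thm:main} uses submodularity only in \eqref{eq:rest}. From there on, it uses about $d$ only that it is a real number with $d\ge\dbar$. Hence it applies with $d'$ in place of $d$, and gives the claimed ratio $\frac1\alpha(1-e^{-\alpha\dbar/d'})$.
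\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
The last part of the proof of Theorem~\ref{thm:main} works for any positive $y_1,\dots,y_{\dbar}$ with sum $c$ that satisfy \eqref{eq:weights}. Take $y_i=\frac1d(1-\alpha/d)^{i-1}$, so that $c=\frac1\alpha\bigl(1-(1-\alpha/d)^{\dbar}\bigr)$. Again $c\le\dbar/d\le1$ and $\alpha c\le1$. Bernoulli's inequality gives $y_t/y_i\ge(1-\alpha/d)^d\ge1-\alpha$. The third inequality in \eqref{eq:weights} holds with equality, by summing the geometric series.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
The submodularity ratio replaces \eqref{eq:rest} by $h_{t-1}\le(d-j)\rho_t/\gamma\le(d/\gamma-j)\rho_t$. We conclude as in the proof of Theorem~\ref{thm:subadd}, with $d'=d/\gamma$.
\end{proof}

\end{document}
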